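# A Sliding Differential Equation for Equilibrium Problems with Degenerate Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems in $\mathbb R^n$ with a skew-symmetric objective function and symmetric coupled constraints are considered under convexity and differentiability assumptions. An autonomous gradient-type system with a discontinuous feedback is proposed. It needs no step size, Lipschitz condition or bound on the multipliers. Jointly convex constraints need neither multipliers nor a regularity condition. If an associated variational inequality is solvable, every trajectory satisfies these constraints after a finite time and converges to an equilibrium. Already for smooth problems in $\mathbb R^3$, this convergence is shown to be unattainable by methods that depend continuously on the data, and by deterministic iterative methods with local information.

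## 1 Statement of problem

We study the equilibrium problem with coupled constraints: find $v^*\in\Omega_0$ such that

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(v^*,w)\le 0,\ w\in\Omega_0\}.\tag{1.1}$$

The following assumptions hold throughout.

- The set $\Omega_0\subseteq\mathbb R^n$ is closed and convex.
- For $v\in\Omega_0$, the function $\Phi(v,w)$ is differentiable in $w$ and convex in $w\in\Omega_0$. The map $F(v)=\nabla_w\Phi(v,v)$ is continuous on $\Omega_0$.
- The map $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ is differentiable. On $\Omega_0\times\Omega_0$ it is convex in $w$ and symmetric, that is, $g(v,w)=g(w,v)$.
- The diagonal $G(v)=g(v,v)$ is continuously differentiable, and its components are convex on $\Omega_0$.

As in [1], a function $\Phi$ is called skew-symmetric on a set if, for all $v,w$ in that set,

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0.\tag{1.2}$$

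For skew-symmetric $\Phi$, Antipin [1, Theorem 1] proved that a primal-dual system with prediction converges to an equilibrium, monotonically in norm. The iterative version is in [2]. His proof uses Lipschitz conditions, a small step, a Lagrange multiplier supplied by a regularity condition, and an a priori bound on the dual trajectory.

A multiplier need not exist. For $\Omega_0=\mathbb R^2$, $\Phi=w_1$ and $g=(v_1+w_1)^2$, the equilibria fill the line $v_1=0$, and none of them has a multiplier.

Theorem 1 below proves convergence to a single equilibrium for a different system, with no Lipschitz condition, step restriction or dual bound. It covers every problem with skew-symmetric $\Phi$ in which some equilibrium has a multiplier. It also covers arbitrarily degenerate jointly convex constraints, provided the variational inequality (3.2) is solvable. Its solution set may be unbounded. The price is a discontinuous right-hand side, and Theorem 2 shows that no method depending continuously on the data can do the same.

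Earlier methods treat the constraints in one of four ways.

- Projection systems [3] need no regularity, but they require the projection onto the whole feasible set.
- Primal-dual systems, including the recent accelerated ones [4], converge to saddle points and so presuppose multipliers.
- Penalty and regularization methods are analysed under a condition linking the penalty schedule to the constraint function [5, 6], or under an error bound [7].
- Sliding modes were introduced into optimization in [8]. Finite-time arrival at the feasible set is proved in [9] when the constraints have an interior point. Normalized gradient flows are studied in [10].

We use the last approach. To our knowledge, finite-time arrival and convergence to a point have not been obtained before for a merely monotone operator, from first-order data alone, with no regularity condition or error bound. The new tool is the geometric Lemma 1.

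## 2 Splitting of constraints

Let $v,w\in\Omega_0$. Differentiating the identity $g(v+s(w-v),v)=g(v,v+s(w-v))$ at $s=0$ and using convexity in $w$, we obtain the relation on which [1] is based:

$$\langle\nabla G_i(v),w-v\rangle=2\langle\nabla_wg_i(v,v),w-v\rangle\le2\big(g_i(v,w)-G_i(v)\big).\tag{2.1}$$

Divide $\{1,\dots,m\}$ into disjoint sets $I$ and $J$, either of which may be empty. Only the constraints in $I$ will receive multipliers. Put

$$D=\{v\in\Omega_0\mid G_j(v)\le0,\ j\in J\},$$

and let $T_D(v)$ be the closed tangent cone of this convex set at $v$.

**Definition 1.** The splitting is *admissible* if the functions $G_j$, $j\in J$, are convex on $\mathbb R^n$ and

$$v\in D,\quad w\in\Omega_0,\quad g_j(v,w)\le0\ \ (j\in J)\quad\Longrightarrow\quad w-v\in T_D(v).\tag{2.2}$$

The splitting with $J=\emptyset$ is always admissible. To find other cases, let $v,w$ be as on the left of (2.2).

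Suppose that each $g_j$, $j\in J$, is jointly convex. The pair $(x,x)$ with $x=(v+w)/2$ is the midpoint of $(v,w)$ and $(w,v)$. By symmetry $G_j(x)\le g_j(v,w)\le0$. Hence $x\in D$ and $w-v=2(x-v)\in T_D(v)$.

Suppose instead that some $x^\circ\in\Omega_0$ satisfies $G_j(x^\circ)<0$ for all $j\in J$. Put $e=w-v+\delta(x^\circ-v)$ with $\delta>0$. If $G_j(v)=0$, then (2.1) and convexity give $\langle\nabla G_j(v),e\rangle\le\delta G_j(x^\circ)<0$. Thus $v+se\in D$ for small $s>0$, and we let $\delta\to0$. This proves

**Property 1.** *Let $G_j$, $j\in J$, be convex on $\mathbb R^n$. The splitting is admissible if these $g_j$ are jointly convex, or if these $G_j$ have a common Slater point in $\Omega_0$.*

The first alternative involves no regularity condition.

## 3 Reduction to a monotone variational inequality

Write $G_I=(G_i)_{i\in I}$ and $z=(v,p)\in\mathbb R^d$, where $d=n+|I|$. Define

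$$Z=D\times\mathbb R^I_+,\qquad A(z)=\Big(F(v)+\sum_{i\in I}p_i\nabla G_i(v),\ -G_I(v)\Big),\tag{3.1}$$

and consider the problem of finding $z^*\in Z$ such that

$$\langle A(z^*),z-z^*\rangle\ge0\qquad\forall z\in Z.\tag{3.2}$$

Reductions of this kind go back to Rosen [11].

If $\Phi$ is skew-symmetric on $D$, then (1.2) and convexity in $w$ show that $F$ is monotone on $D$. For $z,z'\in Z$ we have

$$\begin{aligned}\langle A(z)-A(z'),z-z'\rangle={}&\langle F(v)-F(v'),v-v'\rangle\\&+\sum_{i\in I}p_i\big[G_i(v')-G_i(v)-\langle\nabla G_i(v),v'-v\rangle\big]\\&+\sum_{i\in I}p'_i\big[G_i(v)-G_i(v')-\langle\nabla G_i(v'),v-v'\rangle\big].\end{aligned}$$

All terms are nonnegative, so $A$ is then monotone on $Z$.

Let the splitting be admissible and let $(v^*,p^*)$ solve (3.2). Varying $p$ gives $G_I(v^*)\le0$ and $\langle p^*,G_I(v^*)\rangle=0$. In particular, $g(v^*,v^*)\le0$. Take $w\in\Omega_0$ with $g(v^*,w)\le0$. By (2.2), the direction $w-v^*$ lies in $T_D(v^*)$. Hence (3.2) and (2.1) give

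$$\begin{aligned}\Phi(v^*,w)-\Phi(v^*,v^*)&\ge\langle F(v^*),w-v^*\rangle\ge-\sum_{i\in I}p_i^*\langle\nabla G_i(v^*),w-v^*\rangle\\&\ge-2\sum_{i\in I}p_i^*g_i(v^*,w)\ge0.\end{aligned}$$

**Property 2.** *For an admissible splitting, the component $v^*$ of any solution of (3.2) solves (1.1).*

Condition (2.2) cannot be omitted here. Take $\Omega_0=\mathbb R^2$, $g=v_1w_1$, $\Phi=v_2w_1-v_1w_2$ and $J=\{1\}$. The whole line $v_1=0$ solves (3.2), but only the origin solves (1.1). This constraint has to be placed in $I$.

**Property 3.** *Problem (3.2) is solvable in each of the following cases:*

1. *$J=\emptyset$, and some solution of (1.1) has a Lagrange multiplier;*
2. *$I=\emptyset$, and $D$ is nonempty and bounded;*
3. *$I=\emptyset$, problem (1.1) is solvable, and each $g_j$ is skew-symmetric on $D$.*

In the first case, (2.1) shows that the equilibrium together with half of its multiplier solves (3.2). In the second, apply Brouwer's theorem to $v\mapsto\pi_D(v-F(v))$, where $\pi_D$ is the projection onto $D$. In the third, an equilibrium $v^*$ satisfies $2g(v^*,x)\le G(v^*)+G(x)\le0$ for all $x\in D$. It therefore minimizes $\Phi(v^*,\cdot)$ over $D$, which gives (3.2).

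## 4 Length of descent curves

Manselli and Pucci [12] bounded the length of steepest descent curves of quasiconvex functions. Extensions to self-contracted curves and their relaxations appear in [13, 14, 15]. We borrow from this literature the use of finite nets of directions and of induction on the dimension.

Our trajectories deviate from steepest descent, so we need a bound for curves that keep only a uniformly acute angle with it. The error term in (4.2) is included to make the induction possible.

**Lemma 1.** *For every $d\ge1$ and $c\in(0,1]$ there is $\varepsilon=\varepsilon(d,c)>0$ with the following property. Let $\gamma:[0,L]\to\mathbb R^d$ be $1$-Lipschitz, let $\nu:[0,L]\to\mathbb R^d$ be continuous with $|\nu|\le1$, and suppose that*

$$\langle\nu(t),\dot\gamma(t)\rangle\le-c\quad\text{for almost all }t,\tag{4.1}$$

$$\langle\nu(t),\gamma(r)-\gamma(t)\rangle\le\varepsilon(r-t)\quad\text{for }0\le t\le r\le L.\tag{4.2}$$

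*Then $\langle\nu(t),\gamma(0)-\gamma(t)\rangle\ge\varepsilon L$ for some $t\in[0,L]$.*

**Proof.** We may assume $L>0$. Let $d=1$. By (4.1) and continuity, $|\nu|\ge c$, so $\nu$ has constant sign, say positive. Then $\dot\gamma\le-c$ and $\nu(L)(\gamma(0)-\gamma(L))\ge c^2L$. Thus $\varepsilon(1,c)=c^2$ works.

Let $d\ge2$, and put $a=\frac12\min\{c,\varepsilon(d-1,c/2)\}$. Let $M$ bound the cardinality of every $a/2$-separated subset of the unit ball of $\mathbb R^d$, and set

$$K=\frac{M+2}{a},\qquad B=M+1+K.$$

Fix an $a/2$-net $\Theta$ in the ball of radius $B$ about the origin, consisting of $N$ points. Define

$$\varepsilon=\min\{a,\tfrac14(1+B)^{-N-1}\}.$$

These constants depend only on $d$ and $c$. Suppose, contrary to the assertion, that

$$\langle\nu(t),\gamma(0)-\gamma(t)\rangle<\varepsilon L\qquad\forall t\in[0,L].\tag{4.3}$$

*A partition.* For a closed interval $\Delta\subseteq[0,L]$ put

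$$\omega(\Delta)=\min_{|e|=1}\ \max_{t\in\Delta}|\langle\nu(t),e\rangle|.$$

This quantity is continuous in the endpoints of $\Delta$. Since $d\ge2$ and $\nu$ is uniformly continuous, it is less than $a$ on all sufficiently short intervals. Proceeding from left to right, we can therefore divide $[0,L]$ into finitely many intervals, with $\omega\le a$ on the last one and $\omega=a$ on all the others.

*An estimate on one interval.* Let $\Delta=[s,s+l]$ belong to the partition, and put

$$V(y)=\max\Big\{0,\ \max_{t\in\Delta}\langle\nu(t),y-\gamma(t)\rangle\Big\}.$$

We claim that there is a vector $\theta$ with $|\theta|\le B$ such that

$$l\le\langle\theta,\gamma(s)-y\rangle+BV(y)\qquad\forall y\in\mathbb R^d,\tag{4.4}$$

and that $\theta$ can be taken in $\Theta$ unless $\Delta$ is the last interval.

Choose a unit vector $e$ with $|\langle\nu,e\rangle|\le a$ on $\Delta$, and project $\gamma$ and $\nu$ onto $e^\perp$. Projection changes any product $\langle\nu(t),x\rangle$ by at most $a|x|$. On $\Delta$, the projected pair therefore satisfies (4.1) with $c/2$, and (4.2) with $\varepsilon+a\le2a\le\varepsilon(d-1,c/2)$. By the induction hypothesis, there is $t_0\in\Delta$ with

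$$\langle\nu(t_0),\gamma(s)-\gamma(t_0)\rangle\ge2al-al=al.$$

Writing $\xi=y-\gamma(s)$, we obtain

$$\langle\nu(t_0),\xi\rangle\le V(y)-al.\tag{4.5}$$

For the last interval, (4.4) follows with $\theta=\nu(t_0)/a$.

For any other interval, take a maximal $a/2$-separated subset $\nu_1,\dots,\nu_q$ of $\nu(\Delta)$, so that $q\le M$. Each number $\langle\nu_i,\xi\rangle$ is at most $H=V(y)+l$. Since $\omega(\Delta)=a$, at least one of them has modulus at least $a|\xi|/2$. Every real $x\le H$ satisfies $x\le2H-|x|$. Hence

$$\sum_{i=1}^q\langle\nu_i,\xi\rangle\le(M+1)\big(V(y)+l\big)-\frac a2|\xi|.$$

Add $K$ times (4.5). The vector $\theta'=\sum_i\nu_i+K\nu(t_0)$ does not depend on $y$, has norm at most $B$, and satisfies

$$\langle\theta',\xi\rangle\le BV(y)-l-\frac a2|\xi|.$$

Any $\theta\in\Theta$ within distance $a/2$ of $\theta'$ now satisfies (4.4).

*Summation.* Group the intervals according to their vector $\theta$, with the last interval forming a group of its own. There are at most $N+1$ groups.

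Let $s_1<\dots<s_k$ be the left endpoints in one group. For $i<k$, apply (4.4) to the $i$-th interval with $y=\gamma(s_{i+1})$. By (4.2), $V(y)\le\varepsilon(s_{i+1}-s_i)$. For $i=k$, apply it with $y=\gamma(0)$. By (4.3), $V(y)\le\varepsilon L$. The sum telescopes, and the total length of the group is at most

$$\langle\theta,\gamma(s_1)-\gamma(0)\rangle+2B\varepsilon L\le B(s_1+2\varepsilon L).$$

Order the groups by their first appearance. Let $S_j$ be the total length of the first $j$ groups, with $S_0=0$. For the $j$-th group, $[0,s_1)$ is covered by earlier groups, so $s_1\le S_{j-1}$. Consequently

$$S_j+2\varepsilon L\le(1+B)(S_{j-1}+2\varepsilon L).$$

Thus $L\le2\varepsilon L(1+B)^{N+1}\le L/2$, a contradiction. ∎

Now let $P\ge0$ be a convex $C^1$ function on $\mathbb R^d$ with nonempty zero set $Z$. Its gradient does not vanish outside $Z$. Let $\gamma:[0,L]\to\mathbb R^d\setminus Z$ be parametrized by arc length and satisfy (4.1) with $\nu=\nabla P(\gamma)/|\nabla P(\gamma)|$.

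Then $P(\gamma)$ decreases. By convexity, $\langle\nu(t),y-\gamma(t)\rangle\le0$ for every later point $y$ of the curve and for every $y\in Z$. So (4.2) holds. At the time $t$ provided by Lemma 1, we have

$$\varepsilon L\le\langle\nu(t),\gamma(0)-\gamma(t)\rangle\le\langle\nu(t),\gamma(0)-y\rangle\le|\gamma(0)-y|\qquad\forall y\in Z.$$

**Property 4.** *Every such curve has length at most $\operatorname{dist}(\gamma(0),Z)/\varepsilon(d,c)$.*

The constant does not depend on $P$. This estimate takes the place of a regularity condition.

## 5 Gradient sliding-type method

Return to the set $Z$ of (3.1), assumed nonempty. It is the zero set of the convex $C^1$ function

$$P(z)=|v-\pi_{\Omega_0}(v)|^2+\sum_{j\in J}\max\{G_j(v),0\}^2+\sum_{i\in I}\min\{p_i,0\}^2.$$

Put $\nu(z)=\nabla P(z)/|\nabla P(z)|$ outside $Z$, and $\nu(z)=0$ on $Z$. Let $\pi$ be the projection onto $\Omega_0\times\mathbb R^I_+$. We consider the system

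$$\frac{dz}{dt}=-f-(1+2|f|)\,\nu(z),\qquad\frac{du}{dt}=z-u,\qquad f=A(\pi z)+z-u,\tag{5.1}$$

with arbitrary initial values $z(0)=z^0$, $u(0)=u^0$ in $\mathbb R^d$. It uses only values of $F$, $G$, $\nabla G$ and the projections that occur in [1]. The projection onto $D$ is never required.

The variable $u$ damps rotation, as the prediction does in [1]. This device is known for saddle-point flows [16, 17].

Solutions of (5.1) are understood in the usual convexified sense. A *trajectory* is a locally absolutely continuous pair $(z,u)$ satisfying (5.1) almost everywhere, with $\nu(z)$ replaced by some element of

$$\mathcal N(z)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{\nu(z')\mid|z'-z|<\delta\}.$$

This includes all Filippov solutions. Outside $Z$ we have $\mathcal N(z)=\{\nu(z)\}$.

If $x,z\in Z$ and $|z'-z|<\delta$, convexity of $P$ gives

$$\langle\nu(z'),x-z\rangle\le\langle\nu(z'),x-z'\rangle+\delta\le\delta.$$

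Therefore, with $N_Z$ denoting the normal cone,

$$\mathcal N(z)\subseteq N_Z(z)\qquad\forall z\in Z.\tag{5.2}$$

**Theorem 1.** *Under the assumptions of Section 1, suppose that the splitting is admissible, that $\Phi$ is skew-symmetric on $D$, and that (3.2) has a solution. Then (5.1) has a trajectory from every initial point. Every trajectory extends to $[0,\infty)$ and has the following properties.*

*(a) There is $T\le C_d\operatorname{dist}(z^0,Z)$, where $C_d$ depends only on $d$, such that $z(t)\in Z$ for all $t\ge T$.*

*(b) For every solution $z^*$ of (3.2), the function $|z(t)-z^*|^2+|u(t)-z^*|^2$ is nonincreasing on $[T,\infty)$.*

*(c) Both $z(t)$ and $u(t)$ converge to the same solution $(v^*,p^*)$ of (3.2), and $v^*$ solves (1.1).*

*(d) $\operatorname{dist}\big(0,A(z(t))+N_Z(z(t))\big)=o(t^{-1/2})$ as $t\to\infty$.*

**Proof.** The convexified right-hand side is upper semicontinuous, with nonempty compact convex values. Hence local trajectories exist, and they can be continued as long as they remain bounded [18, §7]. Fix a maximal trajectory.

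When $z\notin Z$, equation (5.1) gives

$$\langle\nu(z),\dot z\rangle\le-(1+|f|),\qquad1+|f|\le|\dot z|\le3(1+|f|).\tag{5.3}$$

When $z\in Z$, we have $\nabla P(z)=0$. Thus $P(z(t))$ is nonincreasing, and a trajectory that enters $Z$ stays there.

Suppose that $z$ lies outside $Z$ on $[0,t]$. By (5.3), this arc, parametrized by length, satisfies (4.1) with $c=1/3$. Property 4 yields

$$t\le\int_0^t|\dot z|\,d\tau\le C_d\operatorname{dist}(z^0,Z),\qquad C_d=1/\varepsilon(d,1/3).$$

So $z$ remains bounded until it enters $Z$. The same is true of $u$, because $\dot u=z-u$. The trajectory therefore exists until it reaches $Z$, at a time $T\le C_d\operatorname{dist}(z^0,Z)$.

For $t\ge T$ we have $\pi z=z$. By (5.2), almost everywhere,

$$-\dot z-(z-u)\in A(z)+N_Z(z),\qquad\dot u=z-u.\tag{5.4}$$

We now use the standard contraction argument for monotone evolutions [19]. Let $(\delta z,\delta u)$ be the difference of two solutions of (5.4). Monotonicity of $A+N_Z$ gives

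$$\frac d{dt}\big(|\delta z|^2+|\delta u|^2\big)\le-2|\delta z-\delta u|^2.\tag{5.5}$$

First compare our trajectory with the constant solution $(z^*,z^*)$. This shows that it is bounded, hence defined for all $t\ge0$. It proves (a) and (b), and also gives

$$\int_T^\infty|\dot u|^2dt=\int_T^\infty|z-u|^2dt<\infty.$$

Next compare the trajectory with its own shift by $h>0$. Integrate (5.5), divide by $h^2$ and let $h\to0$. With $E=|\dot z|^2+|\dot u|^2$, Fatou's lemma gives

$$E(t)+2\int_s^t|\dot z-\dot u|^2d\tau\le E(s)$$

for all differentiability points $t>s>T$. Thus $E$ is nonincreasing on the set of these points. It is integrable at infinity, since $E\le3|\dot u|^2+2|\dot z-\dot u|^2$. Along the same set,

$$tE(t)\le2\int_{t/2}^tE\,d\tau\to0.$$

Put $r(z)=\operatorname{dist}(0,A(z)+N_Z(z))$. By (5.4), almost everywhere,

$$r(z(t))\le\sqrt{2E(t)},\qquad|z(t)-u(t)|\le\sqrt{E(t)}.$$

The function $r$ is lower semicontinuous on $Z$, because $A$ is continuous and $N_Z$ has closed graph. So both left-hand sides are $o(t^{-1/2})$ with no exceptional times. This proves (d).

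Let $\bar z$ be a limit point of $z(t)$. Then $r(\bar z)=0$, so $\bar z$ solves (3.2). By (b), the function $|z(t)-\bar z|^2+|u(t)-\bar z|^2$ is nonincreasing. It tends to zero along a sequence, and hence tends to zero. Property 2 completes the proof of (c). ∎

With $J=\emptyset$, Property 3 shows that the theorem applies to the problems treated in [1]. For $v^0\in\Omega_0$ and $p^0\ge0$ we then have $T=0$, so convergence is monotone from the start. In this case (5.4) is a projected primal-dual flow of the type in [16]. The main gain is at the other extreme, $I=\emptyset$, where Properties 1 and 3 give the following.

**Corollary 1.** *Under the assumptions of Section 1, let $g$ be jointly convex on $\mathbb R^n\times\mathbb R^n$, and let $\Phi$ be skew-symmetric on $D=\{v\in\Omega_0\mid g(v,v)\le0\}$. Suppose that either*

- *$D$ is nonempty and bounded, or*
- *problem (1.1) is solvable and the components of $g$ are skew-symmetric on $D$.*

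*Then, for every trajectory of (5.1) with $I=\emptyset$, the point $v(t)$ enters $D$ in finite time, stays there, and converges to a solution of (1.1).*

For example, the second alternative covers every solvable problem with skew-symmetric $\Phi$ and $g(v,w)=G((v+w)/2)$, where $G$ has convex $C^1$ components on $\mathbb R^n$. The example of Section 1 is of this form.

The constant $C_d$ produced by Lemma 1 is very large. Also, time in a sliding mode does not measure a number of function evaluations, so (a) and (d) are not complexity estimates.

## 6 Limits of continuous and iterative methods

Let $\mathcal G$ consist of the nonnegative convex functions $G\in C^\infty(\mathbb R^3)$ whose derivatives of each positive order are bounded and whose zero set $D$ is nonempty and compact. Give $\mathcal G$ a metric for uniform convergence of the functions and all their derivatives on compact sets. To $G\in\mathcal G$ associate problem (1.1) with

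$$\Omega_0=\mathbb R^3,\qquad\Phi(v,w)=w_2,\qquad g(v,w)=G\Big(\frac{v+w}2\Big).\tag{6.1}$$

The admissible set at $v$ is $2D-v$, so the equilibria are the minimizers of $v_2$ over $D$. These problems are solvable and satisfy the symmetry, convexity and Lipschitz conditions of [1]. By Corollary 1, system (5.1) converges to an equilibrium for each of them.

We compare it with two classes of methods.

A *continuous method* assigns to each $G\in\mathcal G$ a curve $v_G(t)$, $t\ge0$, such that $G\mapsto v_G(t)$ is continuous for every fixed $t$. This includes finite-dimensional differential systems with a fixed initial point and unique global solutions, whose right-hand side is continuous in time, the state, and values of $G$ and its derivatives. Auxiliary variables and arbitrary continuous penalty or regularization schedules are allowed.

A *local iterative method* chooses a point at each step, learns the germ of $G$ there, and produces an output. Its choices are arbitrary deterministic functions of the information received. They need not be continuous.

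**Theorem 2.** *For every continuous method, and for every local iterative method, there is $G\in\mathcal G$ for which its output does not converge to an equilibrium of (6.1).*

**Proof.** Fix a convex $\varphi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\varphi'=1$ on $[1,\infty)$.

Let $G\in\mathcal G$, let $\ell$ be affine with $D\cap\{\ell\le0\}\ne\emptyset$, and let $Q\subset\{G>0\}$ be compact, possibly empty. Choose $\kappa\ge1$ with $\ell\le\kappa G$ on $Q$. For $0<\eta\le1/\kappa$, define the *cut* of $G$ by $\ell$ as

$$\widetilde G=G+\eta\,\varphi(\ell-\kappa G).$$

The function $(a,b)\mapsto a+\eta\varphi(b-\kappa a)$ is convex, and it is nondecreasing in $a$. Hence $\widetilde G\in\mathcal G$. Moreover,

$$\widetilde G\ge G,\qquad\widetilde G=G\ \text{ on }Q,\qquad\{\widetilde G=0\}=D\cap\{\ell\le0\}.$$

In any sequence of cuts, we take the $j$-th one so small that it changes the value at the origin, and all derivatives of orders $1,\dots,j$ uniformly, by at most $2^{-j}$. The functions then increase to a limit in $\mathcal G$. Its zero set is the intersection of their zero sets.

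Start with

$$G_0(v)=\sum_{i=1}^3\big(\varphi(v_i-1)+\varphi(-v_i-1)\big),$$

whose zero set is $[-1,1]^3$, and put

$$\ell_k(v)=-v_2-4^{-k}\big(2+(-1)^kv_1\big),\qquad k\ge1.$$

On the cube, $\ell_k\le0$ implies $\ell_j\le0$ for $j<k$. After the cuts $\ell_1,\dots,\ell_k$, every equilibrium therefore has first coordinate $(-1)^k$. Additional cuts that involve only $v_3$ do not change this. Call a point *$k$-close* if its first coordinate differs from $(-1)^k$ by less than $1/2$.

Suppose that a continuous method converges to an equilibrium for every $G$. Obtain $G_k$ from $G_{k-1}$ by a cut with $\ell_k$, and choose $t_k>k$ such that $v_{G_k}(t_k)$ is $k$-close. By continuity, $v_G(t_k)$ is $k$-close for all $G$ within some distance $\rho_k>0$ of $G_k$. Make the $j$-th cut move the function by at most $2^{-j}\rho_k$ for every $k<j$. For the limit $G$, the point $v_G(t_k)$ is then $k$-close for every $k$. Thus $v_G(t)$ has no limit, a contradiction.

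For an iterative method we use a resisting oracle in the sense of [20]. We maintain a function whose zero set is a polygon in $(v_1,v_2)$ times a nondegenerate interval in $v_3$. If the method queries a point $x$ of this set, we first make a cut in $v_3$ that removes $x$ and leaves a nondegenerate interval. In either case the current function is now positive on a closed ball around $x$. We answer with its germ at $x$, and include that ball in the set $Q$ of every later cut. The limit function agrees with all the answers.

Divide the run into stages. Stage $k$ begins with the cut $\ell_k$ and ends at the first subsequent $k$-close output. If some stage $k$ never ends, all equilibria of the limit problem have first coordinate $(-1)^k$, and the outputs stay away from them. If every stage ends, the outputs for the limit problem include a $k$-close point for each $k$, so they have no limit. In both cases the method fails. ∎

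Thus the assumptions on multipliers in [1] cannot simply be deleted, either for the system considered there or for any modification that depends continuously on the data. For jointly convex constraints, the discontinuous system (5.1) dispenses with them.
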